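# Exact Limits to Estimating Parameters of the Marginal Density of an Ergodic Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the parameters of a marginal density that can be estimated from stationary ergodic processes. Let $\mathcal M$ be any dominated family of distributions on a standard Borel space, and let $\theta$ map $\mathcal M$ into a separable metric space. It is shown that some measurable procedure estimates $\theta$ in probability, from every ergodic process with marginal in $\mathcal M$, if and only if $\theta$ is a continuous function of countably many functionals of one simple type: bounded increasing limits of continuous concave functions of finitely many cell probabilities. In that case $\theta$ can be estimated almost surely from histogram counts alone. For undominated families the order of the observations can still be discarded, but a weakly consistent procedure may exist when no strongly consistent one does. We also show that no family of ergodic processes in the unit square is maximal among those admitting a consistent regression scheme.

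## 1 Introduction

For independent, identically distributed (i.i.d.) observations, the existence of consistent procedures is well understood. Le Cam and Schwartz (1960) characterized the parameters that can be consistently estimated, and Dembo and Peres (1994) gave a topological criterion for testing. Stone (1977) showed that regression and classification require no smoothness assumptions.

When the observations are only stationary and ergodic, positive results have been obtained by restricting the marginal distribution. Yakowitz, Györfi, Kieffer and Morvai (1999) assume a known Lipschitz constant for the regression function. Morvai, Kulkarni and Nobel (1999) assume known bounds on its variation. The uniform ergodic theorems of Adams and Nobel (2010) and van Handel (2013) provide further examples.

Some restriction is necessary. Adams and Nobel (1998) showed that no density estimate is weakly consistent for every ergodic process with a marginal density. Nobel (1999) reached the same conclusion for regression and classification, by reduction from a testing problem with countably many marginal densities. Such results must exclude not only the classical estimates, but also procedures that use the time order of the data to assess how far their frequencies can be trusted. This raises a general question:

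> Which restrictions on the marginal distribution make a given parameter estimable from ergodic observations, and what kind of procedure is then needed?

Theorem 1 answers both parts for every dominated family and every parameter with values in a separable metric space. Its criterion does not refer to processes or procedures, and it is necessary for the weak consistency of any measurable scheme. Whenever it holds, a scheme based on histogram counts is strongly consistent. Theorems 2 and 3 concern undominated families: the order of the observations remains dispensable, but the equivalence of weak and strong consistency fails.

The closest earlier general results concern tests. Nobel (2006) gave sufficient conditions for discriminating between families of ergodic processes. For finite alphabets, Ryabko (2012) characterized the hypotheses that can be tested against their complements at a prescribed level. Yao (2026) showed, contrary to a conjecture in Ryabko (2019), that weak testability does not imply strong testability for general families of ergodic processes. Our results show that the implication holds for hypotheses about a marginal density, and fails for hypotheses about a general marginal distribution.

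The results are stated in the next section, and the method of proof is described in Section 2.4. Section 3 contains the proofs.

## 2 Statement of Results

Let $S$ be a standard Borel space and $(E,d)$ a separable metric space. A *model* is a set $\mathcal M$ of probability measures on $S$, and a *parameter* is a map $\theta:\mathcal M\to E$. Neither is assumed measurable. A *scheme* is a sequence of Borel maps $\psi_n:S^n\to E$. It is *weakly consistent* if
$$\psi_n(Z_1,\ldots,Z_n)\to\theta(P)$$
in probability, for every $P\in\mathcal M$ and every stationary ergodic process $\{Z_i\}$ with $Z_1\sim P$. It is *strongly consistent* if the convergence is always almost sure.

### 2.1 Dominated Models

Call a functional on the probability measures of $S$ *elementary* if it has the form
$$Q\mapsto f(Q(C_1),\ldots,Q(C_r)),$$
where $C_1,\ldots,C_r$ is a Borel partition of $S$ and $f$ is a continuous concave map from the simplex to $[0,1]$. A *concave limit functional* is the pointwise limit of a nondecreasing sequence of elementary functionals. Two examples are $Q(A)$ and
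$$I\{Q(A)>0\}=\lim_{L}\min(1,L\,Q(A)).$$

**Theorem 1** *Suppose that every member of $\mathcal M$ is absolutely continuous with respect to a fixed $\sigma$-finite measure. The following are equivalent.*

*(a) There is a weakly consistent scheme for $\theta$.*

*(b) There is a strongly consistent scheme for $\theta$ in which each $\psi_n$ depends only on the cell counts of a finite, nonrandom Borel partition of $S$.*

*(c) There are concave limit functionals $F_1,F_2,\ldots$ such that, for all $P,Q_1,Q_2,\ldots\in\mathcal M$,*
$$F_j(Q_k)\to F_j(P)\ \text{ for every } j\quad\Longrightarrow\quad\theta(Q_k)\to\theta(P).$$

Taking $E=L_p$ with $1\le p<\infty$ characterizes the families of densities that can be estimated. Taking $E=\{0,1\}$ characterizes the testable pairs of hypotheses about a density. The next consequence is convenient for negative results.

**Corollary 1** *Suppose that $\mathcal M$ is dominated and that $\theta$ has a weakly consistent scheme. Let $P\in\mathcal M$ and $C<\infty$. Let $Q_k$ be random measures with values in $\mathcal M$ such that $EQ_k\le CP$, and $Q_k(A)\to P(A)$ in probability for each Borel set $A$. Then $\theta(Q_k)\to\theta(P)$ almost surely along a subsequence.*

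**Remark:** Suppose that all densities in $\mathcal M$, with respect to some probability measure, lie in a fixed interval $[c,C]\subset(0,\infty)$. Convergence on a countable generating algebra then implies setwise convergence. By Theorem 1 and Corollary 1, $\theta$ is estimable exactly when it is continuous along setwise convergent sequences.

### 2.2 Regression and Classification

Let $S=[0,1]\times\{0,1\}$, and suppose that the law of $X$ is equivalent to Lebesgue measure, as it is in the counterexamples of Nobel (1999). Let $\theta$ be the regression function $g(x)=E(Y|X=x)$, or the Bayes rule $I\{g>1/2\}$, regarded as an element of $L_1[0,1]$. For estimates truncated to $[0,1]$, consistency in the sense of that paper agrees with the definition above. Theorem 1 therefore identifies every such model for which regression, or classification, is possible.

For example, let $X$ be uniform, let $g\equiv1/3$, and let $g_k(x)=I\{\langle kx\rangle<1/3\}$, where $\langle\cdot\rangle$ denotes the fractional part. The corresponding laws satisfy $Q_k\le3P$ and $Q_k\to P$ setwise. Corollary 1 thus recovers both theorems of Nobel (1999).

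In general, setwise continuity is not necessary. Suppose that $Y=h_j(X)$ for some rule in a given countable list. Then (c) holds with $F_j(Q)=I\{Q(Y\ne h_j(X))>0\}$. Yet $\theta$ is setwise discontinuous if the list contains $0$ and the rules $h_k=I\{\langle kx\rangle<1/2\}$. To see this, take $X$ uniform on each level set of $h_k$, with mass $1/k$ on $\{h_k=1\}$.

Nobel (1999) asked for the largest family of processes that admits a consistent regression scheme, and suggested that there are many incomparable maximal families. This is not so for families defined by restricting a binary regression function under a uniform design.

**Corollary 2** *Consider models in which $X$ is uniform on $[0,1]$ and $Y$ is binary. Exactly one is maximal among those having a weakly consistent regression scheme. It consists of the laws under which $Y$ is a function of $X$.*

For arbitrary families of processes, an elementary argument shows that there are no maximal families at all.

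**Proposition 1** *No family of stationary ergodic processes in $[0,1]^2$ is maximal among those having a weakly consistent regression scheme in the sense of Nobel (1999).*

**Remark:** Theorem 1 does not cover autoregression, which depends on a two-dimensional marginal. Nor does it cover regression over covariate laws with different null sets, where the loss itself depends on the unknown law.

### 2.3 Undominated Models

**Theorem 2** *Let $\mathcal M$ and $\theta:\mathcal M\to E$ be arbitrary. If there is a weakly consistent scheme, then there is one that is invariant under permutations of the observations. The same holds for strongly consistent schemes.*

**Theorem 3** *Let $S=\{0,1\}^{\mathbb N}$. For $i=0,1$ let $\mathcal M_i$ consist of the laws $P$ with $P\{x:x_m=i\}\to1$ as $m\to\infty$, and let $\theta=i$ on $\mathcal M_i$. On $\mathcal M_0\cup\mathcal M_1$ this parameter has a weakly consistent scheme but no strongly consistent scheme.*

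Blackwell (1980) showed that no Borel function of a single observation separates these two hypotheses. The proof of Theorem 3 combines a construction of the type due to Mycielski (1964) with persistent phases of nonsummable probability, as used by Yao (2026).

### 2.4 Method of Proof

Concave limit functionals can be estimated because of the following form of Kingman's (1968) theorem. Steele (1978) applied it in a similar way to empirical discrepancies.

**Theorem A** *Let $h_n:S^n\to\mathbb R$ be uniformly bounded Borel functions such that*
$$(n+n')\,h_{n+n'}(z,z')\ \ge\ n\,h_n(z)+n'\,h_{n'}(z').$$
*If $\{Z_i\}$ is stationary and ergodic, then $h_n(Z_1,\ldots,Z_n)\to\sup_m Eh_m(Z_1,\ldots,Z_m)$ almost surely.*

The main task is to extract concave functionals from an arbitrary weakly consistent scheme. We first show that, under a generic process with a given marginal density, each Borel event agrees with a countable union of product sets. The Baire category theorem then yields an open set of processes on which the scheme errs with small probability, uniformly from some time on. This step resembles the locking sequence argument of Blum and Blum (1975).

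The open set contains nonergodic mixtures. Consequently a marginal $P$ cannot contain, with weight $1/2$, a marginal on which the scheme can be led to a different answer by a process in this set. The largest weight with which $P$ contains such marginals is concave in $P$. A separation argument, together with weak-star compactness, replaces it by a concave limit functional that does not depend on the sample size.

## 3 Proofs of Theorems

We may identify $S$ with a compact subset of the Cantor set. Let $\pi_1,\pi_2,\ldots$ be its partitions into cylinders. Write $\|\cdot\|$ for total variation distance (half the $L_1$ distance), and $\|\cdot\|_\pi$ for its restriction to a finite partition $\pi$. In the dominated case we may take the dominating measure $\lambda$ to be a probability. Let $\mathcal D$ be the set of probability measures $Q\ll\lambda$. It is separable under $\|\cdot\|$.

Let $\mathcal S$ be the compact metrizable space of stationary laws on $S^{\mathbb N}$, and let $\mathcal S(Q)$ be the closed subset of those with marginal $Q$. A subset of $S^n$ is regarded as an event in the first $n$ coordinates. Let $\Phi_k\nu$ be the joint law, under $\nu$, of the $\pi_k$-cells of the first $k$ coordinates. By *basic sets* we mean the sets
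$$U=\{\nu\in\mathcal S:\|\Phi_k\nu-u\|<r\},\qquad V=\{Q\in\mathcal D:\|Q-v\|_{\pi_k}<r\},$$
where $u,v,r$ are rational. They are convex and countable in number. Those of the first kind form a base for $\mathcal S$.

A *box* in $S^n$ is a product of $n$ Borel sets of positive $\lambda$-measure. The probability of a product of Borel sets is continuous on $\mathcal S(Q)$, because its sides can be approximated in $Q$-measure by clopen sets. Hence $\nu\mapsto\nu(G)$ is lower semicontinuous on $\mathcal S(Q)$ whenever $G$ is a countable union of boxes. Call such a union *ample* if every box has a sub-box contained in it.

**Lemma 1** *For each Borel set $B\subseteq S^n$ there are a countable union of boxes $B^*$, possibly empty, and ample sets $D_1,D_2,\ldots$, such that $B$ and $B^*$ agree on $\bigcap_iD_i$.*

**Proof:** The sets with this property include all products of Borel sets. (If one side is null, take $B^*=\emptyset$.) They are closed under countable unions, so it remains to treat complements.

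Among the boxes that meet $B^*$ in a $\lambda^n$-null set, choose a maximal family with pairwise null intersections. This family is countable. If two boxes have a null intersection, then so does some pair of corresponding sides. We may therefore remove null sets from the sides of the chosen boxes to make them disjoint from $B^*$. Let $G$ be their union. By maximality $B^*\cup G$ is ample, and $B^c$ agrees with $G$ on $(B^*\cup G)\cap\bigcap_iD_i$. $\Box$

Fix a choice of $B^*$ for each $B$. This choice does not depend on any marginal. A property holds for *generic* $\nu\in\mathcal S(Q)$ if it holds on a dense $G_\delta$ subset of $\mathcal S(Q)$. The first assertion below is a fixed-marginal version of a theorem of Parthasarathy (1961).

**Lemma 2** *Let $Q\in\mathcal D$ and let $B\subseteq S^n$ be Borel. Generic $\nu\in\mathcal S(Q)$ is ergodic and satisfies $\nu(B)=\nu(B^*)$.*

**Proof:** The ergodic laws are the extreme points of $\mathcal S$, and so form a $G_\delta$. If $D\subseteq S^n$ is ample, the sets $\{\nu:\nu(D)>1-\eta\}$ are open in $\mathcal S(Q)$. By Lemma 1 it suffices to approximate any $\nu\in\mathcal S(Q)$ by ergodic members of $\mathcal S(Q)$ that give $D$ probability close to one.

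Fix $L\ge n$, and let $D^L\subseteq S^L$ consist of the words all of whose windows of length $n$ lie in $D$. By shrinking one window at a time, we see that every box in $S^L$ has a sub-box contained in $D^L$.

We claim that any $Q_1,\ldots,Q_L\in\mathcal D$ have a coupling concentrated on $D^L$. Starting from zero, repeatedly add a measure on $D^L$, keeping the $i$th marginal at most $Q_i$ for each $i$. At each step add at least half the supremum of the masses that could be added. These suprema tend to zero, so nothing can be added to the limit.

Suppose that the limit has mass less than one. The residual densities $r_1,\ldots,r_L$ are then nonzero, so $\prod_i\{r_i>c\}$ is a box for some $c>0$. It has a sub-box $\prod_iA_i\subseteq D^L$, and a small multiple of $\bigotimes_i\lambda(\cdot|A_i)$ can be added. This contradiction proves the claim.

For each $(C_1,\ldots,C_L)\in\pi_k^L$ of positive $\nu$-probability, apply the claim to the laws $Q(\cdot|C_i)$. Average the couplings with these probabilities. The result is a law on $D^L$ whose marginals equal $Q$ and whose $\pi_k$-cells are distributed as under $\nu$.

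Concatenate independent words with this law, and shift by an independent offset uniform on $\{0,\ldots,L-1\}$. The resulting law $\nu'\in\mathcal S(Q)$ is ergodic, being a factor of a tower over a Bernoulli shift. It satisfies $\|\Phi_k\nu'-\Phi_k\nu\|\le k/L$ and $\nu'(D)\ge1-n/L$. $\Box$

**Lemma 3** *If $\nu\in\mathcal S(Q)$ and $Q'$ is a probability measure, there is $\nu'\in\mathcal S(Q')$ with $\|\Phi_k\nu'-\Phi_k\nu\|\le k\|Q'-Q\|_{\pi_k}$.*

**Proof:** Take a maximal coupling of the cell distributions of $Q$ and $Q'$. Independently at each time, use its conditional law to replace the current cell by a cell $C'$, and then draw a point from $Q'(\cdot|C')$. Each cell changes with probability $\|Q'-Q\|_{\pi_k}$. $\Box$

**Lemma 4** *Let $Q\in\mathcal D$, and let $B_m\subseteq S^m$ be Borel sets with $\nu(B_m)\to0$ for every ergodic $\nu\in\mathcal S(Q)$. Every open set meeting $\mathcal S(Q)$ contains a basic set $U$, also meeting $\mathcal S(Q)$, such that for some $m_0$,*
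$$\nu(B_m^*)\le1/4\qquad\text{for all }\nu\in U\cap\mathcal S(Q)\text{ and }m\ge m_0 .$$

**Proof:** For each $m_0$ the set $\{\nu\in\mathcal S(Q):\nu(B_m^*)\le1/4\text{ for all }m\ge m_0\}$ is closed. By Lemma 2 the union of these sets contains a dense $G_\delta$. By the Baire category theorem the union of their relative interiors is dense in $\mathcal S(Q)$. $\Box$

For the next two lemmas let $\mathcal M\subseteq\mathcal D$, and let $\{\psi_n\}$ be weakly consistent. Fix a countable dense set $E_0\subseteq E$. For $a\in E_0$ and rational $\epsilon>0$ put
$$B_m=B_m(a,\epsilon)=\{z\in S^m:d(\psi_m(z),a)\ge\epsilon\}.$$
An *index* is a quadruple $(U,V,a,\epsilon)$ in which $U\subseteq\mathcal S$ and $V\subseteq\mathcal D$ are basic sets, and $U$ meets $\mathcal S(Q)$ for every $Q\in V$. There are countably many indices. For each one define the convex sets
$$O_m=\{Q\in V:\ \nu(B_m^*)>1/2\ \text{ for some }\nu\in U\cap\mathcal S(Q)\}.$$

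**Lemma 5** *Let $P\in\mathcal M$ and $d(\theta(P),a)<\epsilon$. There is an index $(U,V,a,\epsilon)$ with $P\in V$ such that, for all large $m$, no $Q\in O_m$ satisfies $Q\le2P$.*

**Proof:** Apply Lemma 4 to $P$ and the sets $B_m$ to obtain $U$ and $m_0$. By Lemma 3 there are $k$ and $\eta>0$ such that $U$ meets $\mathcal S(Q)$ whenever $\|Q-P\|_{\pi_k}<\eta$. Choose a basic set $V\ni P$ on which this inequality holds.

Suppose that $m\ge m_0$, $Q\in O_m$ and $Q\le2P$. Choose $\nu\in U\cap\mathcal S(Q)$ with $\nu(B_m^*)>1/2$. The probability measure $R=2P-Q$ satisfies $\|R-P\|_{\pi_k}<\eta$, so there is $\nu'\in U\cap\mathcal S(R)$. Then $(\nu+\nu')/2$ lies in $U\cap\mathcal S(P)$ and gives $B_m^*$ probability greater than $1/4$, a contradiction. $\Box$

**Lemma 6** *Fix an index, and let $Q\in\mathcal M\cap V$ satisfy $d(\theta(Q),a)>\epsilon$. There are a basic set $W$ with $Q\in W\subseteq V$ and a number $\delta>0$ such that, for all large $m$, every convex combination $\bar Q$ of members of $W\setminus O_m$ satisfies $\|\bar Q-Q\|\ge\delta$.*

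**Proof:** Put $G_m=(B_m^c)^*$, and apply Lemma 4 inside $U$ to $Q$ and the sets $B_m^c$. We obtain $\nu_0\in\mathcal S(Q)$, an integer $m_1$, and a ball
$$U'=\{\nu\in\mathcal S:\|\Phi_l\nu-\Phi_l\nu_0\|<\rho\}\subseteq U$$
such that
$$\nu(G_m)\le1/4\qquad\text{for all }\nu\in U'\cap\mathcal S(Q)\text{ and }m\ge m_1.\tag{1}$$
Choose $0<\tau\le1/8$ with $(2l+2)\tau<\rho$, and put $\delta=\tau^2$. Choose a basic set $W$ with $Q\in W\subseteq V$ such that $\|Q'-Q\|_{\pi_l}<\tau$ for all $Q'\in W$.

Suppose that $m\ge m_1$ and $\|\bar Q-Q\|<\delta$, where $\bar Q=\sum_{i\ge1}t_iQ_i$ is a finite convex combination of members of $W\setminus O_m$. Let $q$ and $\bar q$ be the densities of $Q$ and $\bar Q$. Put $h=\min(1,q/\bar q)$, with $h=1$ where $\bar q=0$, and let $c_i=\int h\,dQ_i$. Then
$$\sum_it_i(1-c_i)=\|\bar Q-Q\|<\tau^2 .$$
Hence the set $J=\{i:c_i\ge1-\tau\}$ has total weight at least $1-\tau$.

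For $i\in J$ let $Q_i'=hQ_i/c_i$. Then $Q_i=c_iQ_i'+(1-c_i)R_i$ for some probability measure $R_i$, and $\|Q_i'-Q\|_{\pi_l}<2\tau$. By Lemmas 2 and 3 there is $\nu_i\in\mathcal S(Q_i')$ with
$$\|\Phi_l\nu_i-\Phi_l\nu_0\|<2l\tau\qquad\text{and}\qquad\nu_i(B_m^*)+\nu_i(G_m)=1.$$
The law $c_i\nu_i+(1-c_i)R_i^{\mathbb N}$ has marginal $Q_i$ and lies in $U'\subseteq U$. Since $Q_i\in V\setminus O_m$, we have $c_i\nu_i(B_m^*)\le1/2$. Therefore
$$c_i\,\nu_i(G_m)\ge1/2-\tau.\tag{2}$$

Now $\sum_{i\in J}t_ic_iQ_i'\le h\bar Q\le Q$, and the measure on the left has mass $T\ge1-2\tau$. Thus for a suitable probability measure $R$ the law
$$\nu=\sum_{i\in J}t_ic_i\nu_i+(1-T)R^{\mathbb N}$$
has marginal $Q$. Also $\|\Phi_l\nu-\Phi_l\nu_0\|\le(2l+2)\tau$, so $\nu\in U'$. By (2), $\nu(G_m)\ge(1-\tau)(1/2-\tau)>1/4$, contrary to (1). $\Box$

**Proof of Theorem 1:** Clearly (b) implies (a).

*(c) implies (b).* Let $F$ be the increasing limit of elementary functionals $F^{(L)}$. Let $P_n$ be the empirical distribution of an ergodic process with marginal $P$. The ergodic theorem gives $F^{(L)}(P_n)\to F^{(L)}(P)$ almost surely for each $L$.

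Since $F$ is concave, Theorem A applies to $h_n=F(P_n)$. Jensen's inequality and monotone convergence give $EF(P_n)\le F(P)$, so $\lim_nF(P_n)\le F(P)$ almost surely. For $n\ge L$ we have $F^{(L)}\le F^{(n)}\le F$. It follows that
$$F^{(n)}(P_n)\to F(P)\quad\text{almost surely.}\tag{3}$$

Let $\mathbf F=(F_1,F_2,\ldots)$, and give $[0,1]^{\mathbb N}$ a metric for the product topology. By (3),
$$\hat x_n=(F_1^{(n)}(P_n),\ldots,F_n^{(n)}(P_n),0,0,\ldots)\to\mathbf F(P)\quad\text{almost surely.}$$
Choose $R_1,R_2,\ldots\in\mathcal M$ whose images are dense in $\mathbf F(\mathcal M)$. Let $i_n$ be the least $i\le n$ that minimizes the distance from $\mathbf F(R_i)$ to $\hat x_n$, and put $\psi_n=\theta(R_{i_n})$. This depends only on the cell counts of one finite partition. If $P\in\mathcal M$, then $\mathbf F(R_{i_n})\to\mathbf F(P)$ almost surely, and (c) gives $\psi_n\to\theta(P)$.

*(a) implies (c).* Fix an index $(U,V,a,\epsilon)$, and let
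$$\mathcal B=\{Q\in\mathcal M\cap V:d(\theta(Q),a)>\epsilon\}.$$
We construct a concave limit functional $F$ with two properties:

(i) $F=1$ on $\mathcal B$.

(ii) If $P\in\mathcal D$, and for all large $m$ no $Q\in O_m$ satisfies $Q\le2P$, then $F(P)\le1/2$.

If $\mathcal B$ is empty, take $F=0$. Otherwise let $\mathcal D_0$ be a countable dense subset of $\mathcal D$. For each $R\in\mathcal D_0$, each basic set $W\subseteq\mathcal D$ and each $m$, the Hahn–Banach theorem in $L_1(\lambda)$ gives a Borel function $w_m=w_m^{R,W}:S\to[0,1]$ such that
$$\int w_m\,dQ'-\int w_m\,dR\ \ge\ \operatorname{dist}\big(R,\operatorname{conv}(W\setminus O_m)\big)\qquad\text{for all }Q'\in W\setminus O_m.\tag{4}$$
(Take $w_m=0$ if $W\subseteq O_m$.) The unit ball of $L_\infty(\lambda)$ is weak-star compact and metrizable. Hence there is an infinite set $\mathbb M$ of integers along which each of the countably many sequences $w_m^{R,W}$ has a weak-star limit $w^{R,W}:S\to[0,1]$. Define the convex set
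$$O=\{Q'\in\mathcal D:\ Q'\in O_m\text{ for all large }m\in\mathbb M\}.$$

Let $Q\in\mathcal B$, and take $W$ and $\delta$ from Lemma 6. Choose $R\in\mathcal D_0$ with $\|R-Q\|<\delta/4$, and write $w=w^{R,W}$. For large $m$ the right side of (4) is at least $3\delta/4$. Weak-star convergence therefore shows that $O$ contains
$$\Big\{Q'\in W:\int w\,dQ'<\int w\,dR+\delta/2\Big\},$$
and this set contains $Q$. Approximating $w$ uniformly by a simple function, we find a finite Borel partition $\sigma$ and a number $r>0$ such that the set
$$N=\{Q'\text{ a probability measure on }S:\ \|Q'-Q\|_\sigma\le r\}$$
satisfies $N\cap\mathcal D\subseteq O$. This set contains a total variation ball about $Q$. Since $\mathcal D$ is separable, a sequence $N_1,N_2,\ldots$ of such sets covers $\mathcal B$.

For any probability measure $P$ define
$$F^{(L)}(P)=\max\Big\{\sum_{l\le L}t_l\ :\ t_l\ge0,\ R_l\in N_l,\ \sum_{l\le L}t_lR_l\le P\Big\}.$$
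Let $\sigma$ now be the common refinement of the partitions defining $N_1,\ldots,N_L$. It is enough to impose the last inequality on the cells of $\sigma$, because each $t_lR_l$ may be replaced within each cell by a multiple of $P$ with the same mass. Thus $F^{(L)}(P)$ is the value of a feasible, bounded linear program in the cell masses of the measures $t_lR_l$. The cell probabilities of $P$ enter only on the right side of its constraints, so the value is a continuous, concave, piecewise linear function of them. Hence $F^{(L)}$ is elementary. It increases with $L$, and we let $F$ be the limit.

Property (i) holds because the sets $N_l$ cover $\mathcal B$. For (ii), suppose that $P\in\mathcal D$ and $F^{(L)}(P)>1/2$, and take an optimal choice of $t_l$ and $R_l$. Every $R_l$ with $t_l>0$ belongs to $\mathcal D$, and hence to $O$. Then $Q=\sum t_lR_l/\sum t_l$ lies in $O$ and satisfies $Q\le2P$. In particular $Q\in O_m$ for infinitely many $m$. This proves (ii).

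Let $F_1,F_2,\ldots$ list the functionals just constructed, one for each index, together with the maps $Q\mapsto Q(C)$ for $C\in\bigcup_k\pi_k$. Suppose that $P,Q_k\in\mathcal M$ and $F_j(Q_k)\to F_j(P)$ for every $j$. Given a rational $\epsilon>0$, choose $a\in E_0$ with $d(\theta(P),a)<\epsilon$. Take the index supplied by Lemma 5 and its functional $F$. By (ii), $F(P)\le1/2$. For large $k$ we thus have $Q_k\in V$ and $F(Q_k)<1$. By (i), $d(\theta(Q_k),a)\le\epsilon$, and so $d(\theta(Q_k),\theta(P))<2\epsilon$. This proves (c). $\Box$

**Proof of Corollary 1:** Let $F$ be a concave limit functional. Approximating it from below by elementary functionals shows that $E(F(P)-F(Q_k))_+\to0$. Put $c=1/(2C)$ and write $P=c\,EQ_k+(1-c)R_k$. The probability measures $R_k$ converge setwise to $P$, so $\liminf F(R_k)\ge F(P)$. By Jensen's inequality,
$$F(P)\ge c\,EF(Q_k)+(1-c)F(R_k).$$
Hence $\limsup EF(Q_k)\le F(P)$, and therefore $F(Q_k)\to F(P)$ in mean. Pass to a subsequence along which every functional in (c) converges almost surely. $\Box$

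**Proof of Corollary 2:** Identify a model with its set of regression functions, and let $\mathcal N$ be the set of indicator functions. If $g\in\mathcal N$ and $0\le g_k\le1$, then
$$\int|g_k-g|=\int_{\{g=0\}}g_k+\int_{\{g=1\}}(1-g_k).$$
This tends to zero whenever $\int_Ag_k\to\int_Ag$ for all dyadic intervals $A$. Thus $\mathcal N$ satisfies (c).

Moreover, one element $g\in\mathcal N$ can be added to any model satisfying (c). It suffices to include the dyadic integrals among the functionals, since these give continuity at $g$ and separate $g$ from every other point. Every maximal model therefore contains $\mathcal N$.

Now let $g\notin\mathcal N$. With $\xi$ uniform on $[0,1]$, define random elements of $\mathcal N$ by $g_k(x)=I\{\langle kx+\xi\rangle<g(x)\}$. Then $Eg_k=g$. Also $\int_Ag_k\to\int_Ag$ for every Borel set $A$. For simple $g$ this is the Riemann–Lebesgue lemma for periodic functions, and the general case follows by approximating $g$ from above and below. However,
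$$\int|g_k-g|\ge\int\min(g,1-g)>0 .$$
By Corollary 1, $\mathcal N\cup\{g\}$ has no weakly consistent scheme. $\Box$

**Proof of Proposition 1:** Suppose that a family has a weakly consistent scheme. Theorem 1 of Nobel (1999) states that the family of all stationary ergodic processes in $[0,1]^2$ has none, so some ergodic law $\nu$ is missing. We add $\nu$ by means of a standard identity test (cf. Ryabko and Ryabko (2010)).

List the dyadic cylinder events as $C_1,C_2,\ldots$. Let $\Delta_n=\sum_i2^{-i}|f_n(C_i)-\nu(C_i)|$, where $f_n(C_i)$ is the relative frequency of $C_i$ in the first $n$ observations. Choose increasing integers $n_j$ with $\nu\{\sup_{n\ge n_j}\Delta_n>1/j\}\le2^{-j}$, and put $b_n=1/j$ for $n_j\le n<n_{j+1}$.

Almost surely, $\Delta_n\le b_n$ eventually under $\nu$, and $\Delta_n>b_n$ eventually under any other ergodic law. Report the regression function of $\nu$ when $\Delta_n\le b_n$, and use the given scheme otherwise. This scheme is consistent for the enlarged family. $\Box$

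**Proof of Theorem 2:** Let $\{\psi_n\}$ be the given scheme, and define $B_m(a,\epsilon)$ as before.

*Step 1: a space of processes.* Any countable collection of Borel sets in a Polish space becomes clopen in some finer zero-dimensional Polish topology with the same Borel sets (Kechris (1995), Section 13). Apply this successively to $S,S^2,\ldots$. At stage $n$ make the sets $B_n(a,\epsilon)$ clopen, and make continuous the two maps to $S^{n-1}$ that delete the first or the last coordinate. The inverse limit topology on $S^{\mathbb N}$ is Polish, and the shift $T$ is continuous.

Let $\mathcal A=\{A_1,A_2,\ldots\}$ be a countable algebra of clopen sets, each depending on finitely many coordinates, that is closed under $T^{-1}$ and contains a base and all the sets $B_m(a,\epsilon)$. Let $\Sigma$ be the compact convex set of finitely additive probabilities on $\mathcal A$, with metric $\sum_i2^{-i}|x(A_i)-y(A_i)|$. Borel probability measures converge weakly exactly when they converge on $\mathcal A$. Thus $\mathcal S(P)$ is a Polish subspace of $\Sigma$, and hence a $G_\delta$.

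*Step 2: rearrangements of the sample.* An *arrangement* of $z\in S^n$ is a word $v=(z_{i_1},\ldots,z_{i_M})$ in which each of the indices $1,\ldots,n$ is used equally often. Let $\nu_v$ be the stationary law obtained by repeating $v$ periodically. Let $K(z)$ be the closure in $\Sigma$ of these laws. It is invariant under permutations of $z$. Concatenating high powers of words shows that $K(z)$ is convex, and that for $z'\in S^{n'}$,
$$(n+n')K(z,z')\supseteq nK(z)+n'K(z').\tag{5}$$

Fix an ergodic process with marginal $P\in\mathcal M$, and put $K_n=K(Z_1,\ldots,Z_n)$. Consider the means $E\nu_v$, where $n\ge1$ and $v$ is a measurably chosen arrangement of $(Z_1,\ldots,Z_n)$. These means lie in $\mathcal S(P)$. Let $K$ be their closed convex hull in $\Sigma$.

Let $H$ be a bounded increasing limit of continuous concave functions on $\Sigma$, and put $h_n=\sup_{K_n}H$. By lower semicontinuity this is a supremum over countably many arrangements. Jensen's inequality, (5) and Theorem A give
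$$Eh_n\le\sup_KH,\qquad h_n\to\sup_mEh_m\quad\text{almost surely.}\tag{6}$$
If $H$ is continuous and linear, the limit equals $\sup_KH$, by the definition of $K$. Countably many linear functions determine the compact convex subsets of $\Sigma$. Hence $K_n\to K$ almost surely in the Hausdorff metric.

We claim that the ergodic members of $\mathcal S(P)$ are generic in $K$. The set $\mathcal S(P)\cap K$ is a dense $G_\delta$ in $K$. For $A\in\mathcal A$ and rational $\eta>0$, consider the open set of $x\in K$ such that
$$\int\Big|\frac1L\sum_{t<L}I_A\circ T^t-c\Big|\,dx<\eta\quad\text{for some }L\text{ and }c.\tag{7}$$
Given $x\in K$, choose arrangements $v_n$ with $\nu_{v_n}\to x$ almost surely. Then $y_n=E\nu_{v_n}$ lies in $K$ and tends to $x$. Under $y_n$, with $c=x(A)$, the integral in (7) tends to $E|\nu_{v_n}(A)-x(A)|$ as $L\to\infty$. This is less than $\eta$ for large $n$, so the open set is dense. A stationary law satisfying (7) for all $A$ and $\eta$ is ergodic, which proves the claim.

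*Step 3: accepted candidates.* Take the open balls $V\subseteq\Sigma$ with rational radii and centers in a countable dense set. Let $V^-$ be the concentric ball of half the radius. Enumerate the *candidates* $(V,a,m)$, where $a\in E_0$ and $m\ge1$. For a given rational $\epsilon>0$ define
$$e_n(x)=\begin{cases}x(B_n(a,\epsilon))&\text{in the weak case,}\\[2pt] \lim_{M\to\infty}x\big(\bigcup_{l=m}^MB_l(a,\epsilon)\big)&\text{in the strong case.}\end{cases}$$
The candidate is *accepted* at $(n,\epsilon)$ if $K_n$ meets $V^-$ and $e_n\le1/3$ on $K_n\cap V$. Both conditions can be checked on arrangements. Acceptance is therefore a permutation invariant Borel event.

Suppose that $d(a,\theta(P))<\epsilon$, that $U$ is an open set meeting $K$, and that $0<\eta<1/3$. We show that some candidate $(V,a,m)$ with $V\subseteq U$ is accepted with probability at least $1-3\eta-o(1)$ in the weak case, and eventually almost surely in the strong case.

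By Step 2, the argument of Lemma 4 gives an open set $U'\subseteq U$ meeting $K$, and an integer $m$, such that $e_n\le\eta$ on $U'\cap K$ for $n\ge m$. Choose $V$ and $r>0$ so that $V^-$ meets $K$ and the $r$-neighborhood of $V$ lies in $U'$. Then $H=e_n-\operatorname{dist}(\cdot,V)/r$ is at most $\eta$ on $K$, and almost surely $K_n$ eventually meets $V^-$. The strong assertion follows from the limit in (6). In the weak case, $Eh_n\le\eta$ and $h_n\ge-1/r$, while $h_n\ge0$ whenever $K_n$ meets $V$. Hence $\mathbb P\{h_n>1/3\}\le3\eta+o(1)$, as required.

Next consider a fixed candidate $(V,a,m)$ with $d(a,\theta(P))>\epsilon$. If $V$ misses $K$, then $K_n$ eventually misses $V^-$. Otherwise choose $a'$ and $\epsilon'$ with $d(a',\theta(P))<\epsilon'$ and $d(a,a')\ge\epsilon+\epsilon'$. Then $B_l(a,\epsilon)\cup B_l(a',\epsilon')=S^l$ for every $l$. Acceptance at $(n,\epsilon')$ of a candidate $(V',a',m')$ with $V'\subseteq V$ thus forces rejection of $(V,a,m)$ at $(n,\epsilon)$. Apply the preceding assertion with $U=V$ and $\eta$ arbitrarily small. It follows that $(V,a,m)$ is rejected with probability tending to one, and eventually almost surely in the strong case.

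*Step 4: the scheme.* Let $a_{n,j}$ be the point $a$ of the first candidate accepted at $(n,1/j)$, or a fixed point of $E_0$ if there is none. By Step 3, for each $j$ we have $d(a_{n,j},\theta(P))\le1/j$ with probability tending to one, and eventually almost surely in the strong case.

Report $a_{n,J}$, where $J\le n$ is the largest integer such that $d(a_{n,i},a_{n,j})\le1/i+1/j$ for all $i,j\le J$. If $j\le n$ and $a_{n,1},\ldots,a_{n,j}$ obey their error bounds, then $J\ge j$ and $d(a_{n,J},\theta(P))\le3/j$. This scheme is permutation invariant and consistent in the required sense. $\Box$

**Proof of Theorem 3:** The $n$th digit of $Z_1$ is a weakly consistent estimate. Suppose that $\psi_n:S^n\to\{0,1\}$ is strongly consistent. Since $\psi_n$ is Borel, there are dense open sets $D_{n,1}\supseteq D_{n,2}\supseteq\cdots$ in $S^n$ such that its restriction to their intersection is continuous.

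We assign to each pair $(u,s)$ of binary words of length $k$ a word $c(u,s)$, of a common length $\ell_k$. At stage $k$, first append the digit $s_k$ to the word assigned to the parent pair. Then run through all $n\le k$ and all $n$-tuples of pairs whose first components are distinct. For each tuple, extend its $n$ words to a common length so that the product of their cylinders lies in $D_{n,k}$. Pad every other word $c(u,s)$ to the same length with copies of $s_k$.

In the limit we obtain a continuous map $c:S\times S\to S$ with two properties.

1. The function $\psi_n(c(\omega_1,\sigma_1),\ldots,c(\omega_n,\sigma_n))$ is locally constant on the open set where $\omega_1,\ldots,\omega_n$ are distinct.
2. If $\omega$ is uniform on $S$ and $\ell_{k-1}<m\le\ell_k$, then digit $m$ of $c(\omega,\sigma)$ differs from digit $k$ of $\sigma$ with probability at most $k2^{-k}$.

Let $\omega_1,\omega_2,\ldots$ be i.i.d. uniform on $S$. We choose integers $0=k_0<k_1<\cdots$ and stationary mixing Markov chains $\xi_j(t)\in\{0,1\}$ with $\mathbb P\{\xi_j(t)=1\}=1/(j+1)$. The chains are independent of each other and of the $\omega_t$. Let digit $k$ of $\sigma_t$ equal $\xi_j(t)$ for $k_{j-1}<k\le k_j$, and put $Z_t=c(\omega_t,\sigma_t)$. This process is a factor of a product of mixing processes, so it is ergodic. By property 2 its marginal lies in $\mathcal M_0$.

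Suppose that the first $j-1$ choices have been made. Define $Z^{(j)}$ in the same way, but with every digit of $\sigma_t$ beyond $k_{j-1}$ equal to one. It is ergodic with marginal in $\mathcal M_1$. Choose $n_j\ge j$ so that $\psi_{n_j}$ equals one on $Z^{(j)}$ with probability greater than $1-2^{-j}$.

By property 1, choose $k_j$ so large that, with probability greater than $1-2^{-j}$, this value is unaffected by any change in the digits of $\sigma_1,\ldots,\sigma_{n_j}$ beyond $k_j$. Finally choose $\xi_j$ so slow that the event
$$\Gamma_j=\{\xi_j(1)=\cdots=\xi_j(n_j)=1\}$$
has probability at least $1/(2j+2)$.

The events $\Gamma_j$ are independent, so almost surely infinitely many occur. Almost surely only finitely many of the exceptional events of probability less than $2^{-j}$ occur. Hence $\psi_{n_j}(Z_1,\ldots,Z_{n_j})=1$ infinitely often, although the marginal of $\{Z_t\}$ lies in $\mathcal M_0$. This contradicts strong consistency. $\Box$

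## References

[1] Adams, T.M. and Nobel, A.B. (1998). On density estimation from ergodic processes. *Ann. Probab.*, 26 794-804.

[2] Adams, T.M. and Nobel, A.B. (2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.*, 38 1345-1367.

[3] Blackwell, D. (1980). There are no Borel SPLIFs. *Ann. Probab.*, 8 1189-1190.

[4] Blum, L. and Blum, M. (1975). Toward a mathematical theory of inductive inference. *Inform. Control*, 28 125-155.

[5] Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Stat.*, 22 106-117.

[6] Kechris, A.S. (1995). *Classical Descriptive Set Theory.* Springer, New York.

[7] Kingman, J.F.C. (1968). The ergodic theory of subadditive stochastic processes. *J. Roy. Stat. Soc. B*, 30 499-510.

[8] Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Stat.*, 31 140-150.

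[9] Morvai, G., Kulkarni, S.R., and Nobel, A.B. (1999). Regression estimation from an individual stable sequence. *Statistics*, 33 99-118.

[10] Mycielski, J. (1964). Independent sets in topological algebras. *Fund. Math.*, 55 139-147.

[11] Nobel, A.B. (1999). Limits to classification and regression estimation from ergodic processes. *Ann. Stat.*, 27 262-273.

[12] Nobel, A.B. (2006). Hypothesis testing for families of ergodic processes. *Bernoulli*, 12 251-269.

[13] Parthasarathy, K.R. (1961). On the category of ergodic measures. *Illinois J. Math.*, 5 648-656.

[14] Ryabko, D. (2012). Testing composite hypotheses about discrete ergodic processes. *TEST*, 21 317-329.

[15] Ryabko, D. (2019). *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series.* Springer, Cham.

[16] Ryabko, D. and Ryabko, B. (2010). Nonparametric statistical inference for ergodic processes. *IEEE Trans. Info. Theory*, 56 1430-1435.

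[17] Steele, J.M. (1978). Empirical discrepancies and subadditive processes. *Ann. Probab.*, 6 118-127.

[18] Stone, C. (1977). Consistent nonparametric regression. *Ann. Stat.*, 5 595-620.

[19] van Handel, R. (2013). The universal Glivenko–Cantelli property. *Probab. Theory Related Fields*, 155 911-934.

[20] Yakowitz, S., Györfi, L., Kieffer, J., and Morvai, G. (1999). Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. *J. Multivar. Anal.*, 71 24-41.

[21] Yao, S. (2026). Weak but not strong asymptotic testability. arXiv:2607.26476.
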